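# An IFR estimator that is asymptotically minimax over the whole IFR class at high confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal I$ be the class of all lifetime distributions with increasing failure rate (IFR). We construct an estimator $\hat F_n$ which belongs to $\mathcal I$. For every $r$ above an absolute constant $r_0$, it minimizes the limiting maximum over $\mathcal I$ of $\Pr\{n^{1/2}\sup_t|\hat F_n(t)-F(t)|>r\}$ among all estimators. No smoothness or curvature is assumed, and the supremum extends over the whole line. For smaller $r$ we prove optimality only up to a factor $1.27$ in $r$. At large $r$, neither the maximum likelihood estimator nor the estimator based on the greatest convex minorant of the empirical hazard function is asymptotically minimax. Finally, for certain other norms of the error on the probability scale, every IFR estimator is worse than the empirical distribution over the continuous members of $\mathcal I$, by a factor arbitrarily close to $\sqrt2$.

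*Key words and phrases.* Asymptotic minimaxity, increasing failure rate, Marshall's lemma, supporting line, Brownian boundary crossing.

## 1. Introduction

When a distribution function $F$ is known to have a certain shape, one would like an estimate of the same shape, at no cost in accuracy. The standard of accuracy is set by the empirical distribution function $F_n$, which is asymptotically minimax when nothing is known about $F$ (Dvoretzky, Kiefer and Wolfowitz (1956)). For concave $F$ the two wishes are compatible. Kiefer and Wolfowitz (1976) showed that concavity does not lower the limiting minimax risk, and by the lemma of Marshall (1970) the least concave majorant of $F_n$ is never farther from $F$ in the supremum norm than $F_n$ is.

For the IFR class, Millar (1979) proved that the limiting minimax risk is again that of $F_n$. Whether an IFR estimator can attain it is a harder question. Marshall's argument depends on adding constants to members of the class, and this destroys the log-concavity of a survival function. Wang (1986) took the greatest convex minorant of the empirical hazard function. She proved that the resulting distribution function is asymptotically minimax on a bounded interval, over a subclass in which the curvature of the hazard function is bounded above and away from zero. That subclass excludes the exponential distribution, and on it the IFR constraint has no first-order effect.

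Later work of this kind includes Wang (1987) on increasing failure rate average, MacGibbon, Lu and Younes (2002) on censored and truncated data, and the equivalence theorems of Balabdaoui and Wellner (2007), Dümbgen and Rufibach (2009) and Durot and Lopuhaä (2014), which rest on curvature assumptions. Without such assumptions one has inequalities that lose a constant. A nearest IFR distribution to $F_n$ loses a factor of at most 2, as does the estimator studied by Dümbgen, Rufibach and Wellner (2007) for convex densities. We know of no IFR estimator that has been shown to attain the minimax risk over the full class for a loss of Kolmogorov type.

We construct such an estimator here, for losses that ignore errors smaller than $r_0n^{-1/2}$. It is not shown to be close to $F_n$, or to be better than $F_n$ for every sample. Instead we compare the samples on which it loses with those on which it gains. It can lose only where the failure rate is almost constant, and in the same places it repairs errors of $F_n$ of the opposite sign. The repairs turn out to be more probable than the losses.

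Section 2 defines the estimator. Section 3 makes the comparison, and Section 4 deduces the main result, Theorem 3. Section 5 shows that the two classical estimators fail, and that no theorem of this kind can hold for all norms. Section 6 is a summary. The longer proofs are in Appendixes 1 to 4.

## 2. Construction of the estimator $\hat F_n$ and some notation

We write $\|\cdot\|$ for the supremum norm, $B$ for a Brownian bridge on $[0,1]$, and $\Psi(r)=\Pr\{\|B\|>r\}$. The letters $\lambda,\mu$ always denote nonnegative weights with sum 1.

**DEFINITION 1.** The survival and hazard functions of $F$ are $S(t)=1-F(t-)$ and $H=-\log S$. The class $\mathcal I$ consists of all $F$ with $F(0)=0$ for which $H:\mathbb R\to[0,\infty]$ is convex.

For $F\in\mathcal I$, the function $S$ is continuous except for a possible final drop to zero. Let $S_n$ and $H_n$ be the corresponding functions for $F_n$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample. Using left-continuous versions does not affect supremum distances.

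**DEFINITION 2.** A nondecreasing affine function $\Lambda$ is a *local supporting line* if, for some observation $s$,
$$\Lambda(s)=H_n(s)\quad\text{and}\quad \Lambda\le H_n\ \text{ on }(-\infty,T],\qquad T=\max\{t:S_n(t)\ge S_n(s)/4\}.$$
We call $s$ its *contact point* and $T$ its *horizon*. Let $\hat H_n$ be the supremum of all local supporting lines, and let $\hat F_n$ be the distribution with survival function $\hat S_n=\exp(-\hat H_n)$.

Thus a line has to stay below $H_n$ only until three quarters of the items at risk at its contact point have failed. The function $\hat H_n$ is convex, vanishes up to $X_{(1)}$ and is infinite beyond $X_{(n)}$. Hence $\hat F_n\in\mathcal I$.

The first lemma says that only short chords can pull $\hat H_n$ down. The second controls a line beyond its horizon.

**LEMMA 1.** *For every $t$, either $\hat H_n(t)\ge H_n(t)$, or there are observations $s<t<s'$ such that*
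$$S_n(s')\ge S_n(s)/4,\qquad t=\lambda s+\mu s',\qquad \hat H_n(t)\ge\lambda H_n(s)+\mu H_n(s').\tag{2.1}$$

PROOF. We may assume $X_{(1)}<t\le X_{(n)}$. Let $y$ be the smallest of $H_n(t)$ and the values $\lambda H_n(s)+\mu H_n(s')$, over pairs satisfying the first two conditions in (2.1). Let $\Lambda$ be the line through $(t,y)$ whose slope is the maximum of $[y-H_n(s)]/(t-s)$ over observations $s<t$, and let $s$ attain this maximum. The choice $X_{(1)}$ shows that the slope is nonnegative.

We have $\Lambda(s)=H_n(s)$, and $\Lambda\le H_n$ at all observations up to $t$. By the definition of $y$, the same holds at observations $s'>t$ with $S_n(s')\ge S_n(s)/4$. Since $H_n$ is a left-continuous step function, $\Lambda$ is a local supporting line. Hence $\hat H_n(t)\ge y$. □

**LEMMA 2.** *Let $F\in\mathcal I$, let $M=e^{-\Lambda}$ with $\Lambda$ affine, and let $D\ge0$. Suppose that $S(s)\ge\rho S(T)>0$, $M(s)\le S(s)+D$ and $M(T)\ge S(T)-D$. Then on $(T,\infty)$ we have $S-M\le D$ if $\rho=3.6$, and $S-M\le2D$ if $\rho=e$.*

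PROOF. Let $t=T+\theta(T-s)$ with $\theta>0$ and $S(t)>0$. The function $M/S=e^{H-\Lambda}$ is convex, so
$$\frac{M(t)}{S(t)}\ge1-\frac{(1+\theta)D}{S(T)}-\frac{\theta D}{S(s)}.$$
Convexity of $H$ gives $S(t)\le\rho^{-\theta}S(T)$. Therefore $S(t)-M(t)\le D\rho^{-\theta}[1+\theta(1+1/\rho)]$. Both claims follow, the first because $\log3.6>1+1/3.6$. □

**THEOREM 1.** *For all $n$ and all $F\in\mathcal I$, $\ \|\hat F_n-F\|\le4\|F_n-F\|$.*

PROOF. Put $D=\|F_n-F\|$ and $\delta_n(s)=\sup_{t\ge s}|S_n(t)-S(t)|$. In the situation of (2.1), let $z=S_n(s)^\lambda S_n(s')^\mu$. Then $\hat S_n(t)\le z\le4S_n(s')$ and
$$S(t)\ge S(s)^\lambda S(s')^\mu\ge z\,[1-\delta_n(s)/S_n(s')].$$
Hence
$$\hat S_n(t)-S(t)\le4\delta_n(s),\tag{2.2}$$
and Lemma 1 gives $\hat S_n-S\le4D$ everywhere.

Next let $M=e^{-\Lambda}$ for a local supporting line with contact point $s$ and horizon $T$. Up to $T$ we have $S-M\le S-S_n\le D$. If $S(T+)>0$, then $S$ is continuous at $T$, and $S_n(T+)\le S_n(s)/4$ implies
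$$S(s)\ge4S(T)-5\delta_n(s).\tag{2.3}$$
So either $S\le4D$ beyond $T$, or $S(s)\ge\frac{11}4S(T)>0$ and Lemma 2 applies with $\rho=e$. In both cases $S-M\le4D$ everywhere. □

## 3. Comparison of $\hat F_n$ and $F_n$

We begin with an elementary inequality.

**LEMMA 3.** *Let $0<x\le x'\le4x$ and $\Delta=x'-x$. Then $\lambda x+\mu x'\le1.27\,x^\lambda x'^\mu$, and*
$$\lambda x+\mu x'-x^\lambda x'^\mu\le\lambda\mu\Delta\min\{0.85,\ \Delta/(2x)\}.$$

PROOF. Take $x=1$ and $x'=\rho$. The ratio $(\lambda+\mu\rho)/\rho^\mu$ increases with $\rho$. At $\rho=4$ its maximum over $\mu$ is $3\cdot4^{1/3}/(e\log4)<1.27$.

The quotient $(\lambda+\mu\rho-\rho^\mu)/(\lambda\mu)$ is the second divided difference of $u\mapsto\rho^u$ at $0,\mu,1$. It therefore increases with $\mu$, to the limit $\int_1^\rho\log u\,du$. The average of $\log u$ over $[1,\rho]$ is at most $(\rho-1)/2$ and at most $(4\log4-3)/3<0.85$. □

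Fix $r>0$ and put $R=r^2$. The comparison takes four steps.

**STEP 1.** *A change of time.* Let $\Gamma_n$ be the empirical distribution function of $n$ uniform variables, and let $\beta_n(u)=n^{1/2}[u-\Gamma_n(u)]$. By the theorems of Donsker and Skorokhod we may assume $\|\beta_n-B\|\to0$ almost surely. Samples from all $F$ can be realized together so that $S_n=\Gamma_n\circ S$. The process
$$Z(x)=(x/r)B(R/x),\qquad x\ge R,$$
is a standard Brownian motion with $Z(R)=0$. The point $t$ corresponds to the time $x=R/S(t)$. Let
$$\mathcal A=\{\|B\|<r\}=\{|Z(x)|<x\text{ for all }x\}.$$

**STEP 2.** *Constants and flat cells.* For $a,b\ge0$,
$$\inf_{0<\mu<1}\,(a/\mu+b/\lambda)=(a^{1/2}+b^{1/2})^2.\tag{3.1}$$
Hence the compact set $\{(a,b):(a^{1/2}+b^{1/2})^2\le0.86\}$ is covered by the open half-planes $\{\lambda a+\mu b<0.9\lambda\mu\}$. Fix a finite set $\mathcal M\subset(0,1)$ of values of $\mu$ that suffice. Put
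$$\gamma=\min_{\mu\in\mathcal M}\lambda\mu/10,\qquad\varepsilon=\gamma/4,\qquad K=2+9/\varepsilon,$$
and fix an integer $N$ with $\varepsilon N\ge5K^2+3$. These are absolute constants.

For $d\in\{2^k:k\in\mathbb Z\}$ and integers $j\ge0$, let $I_{d,j}=[R+jd,\,R+(j+1)d]$. We call $I_{d,j}$ a *cell* if $j\ge2K$. A cell $[p,q]$ of length $d$ is *flat* for $(n,F)$ if there are points $t_p,t_q$ with $S(t_p)=R/p$ and $S(t_q)=R/q$, and the chord of $H$ over $[t_p,t_q]$ exceeds $H$ by at most $(K-2)d/(rn^{1/2})$.

Consider any sequence $F^{(n)}\in\mathcal I$. There are countably many cells, so along a subsequence each cell is either eventually flat for $(n,F^{(n)})$ or eventually not flat. Let $\mathcal J$ be the set of cells of the first kind.

**STEP 3.** *Losses and gains.* Put $\kappa_d=\min\{0.85,Nd/R\}$. For an integer $m$ with $N\le m\le2N$, let $\mathcal L_{djm}$ be the event that $V(x)=x+Z(x)$ is everywhere positive and
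$$\Big(\min_{I_{d,j}}V\Big)^{1/2}+\Big(\min_{I_{d,j+m}}V\Big)^{1/2}\le[\kappa_d(m+1)d]^{1/2}.$$
The *inner cells* of $(d,j,m)$ are the $I_{d,j+i}$ with $2\varepsilon m\le i\le(1-2\varepsilon)m$. Let $\mathcal L$ be the union of those $\mathcal L_{djm}$ whose inner cells all belong to $\mathcal J$.

Say that a path $V$ *dips in* a cell $J=[p,q]$ of length $d$ if
$$V>0\text{ outside }J,\qquad\min_JV\le0,\qquad V(p),V(q)\in[Kd+d^{1/2},\,Kd+2d^{1/2}].$$
Let $\mathcal G_J$ be the event that $x-Z(x)$ dips in $J$ and that $Z(x)\ge-x/3$ for all $x$. Let $\mathcal G=\bigcup_{J\in\mathcal J}\mathcal G_J$. This event is disjoint from $\mathcal A$.

**PROPOSITION 1.** *Almost surely on each of the events $\mathcal A\setminus\mathcal L$, $\mathcal G$ and $\{1.27\|B\|<r\}$, we have $n^{1/2}\|\hat F_n-F^{(n)}\|\le r$ for all large $n$ in the subsequence.*

PROOF. See Appendix 1.

**STEP 4.** *The gains outweigh the losses.*

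**PROPOSITION 2.** *There is an absolute constant $r_0$ such that $\Pr(\mathcal L)\le\frac12\Pr(\mathcal G)$ for every $r\ge r_0$ and every set $\mathcal J$ of cells.*

PROOF. See Appendix 2.

**THEOREM 2.** *Let*
$$P(r)=\limsup_{n\to\infty}\ \sup_{F\in\mathcal I}\ \Pr\{n^{1/2}\|\hat F_n-F\|>r\}.$$
*Then $P(r)\le\Psi(r)$ for $r\ge r_0$, and $P(r)\le\Psi(r/1.27)$ for all $r>0$.*

PROOF. Choose sample sizes and distributions $F^{(n)}$ along which the probability tends to $P(r)$, and pass to the subsequence of Step 2. For $r\ge r_0$, Fatou's lemma and the two propositions give
$$1-P(r)\ge\Pr(\mathcal A)-\Pr(\mathcal L)+\Pr(\mathcal G)\ge1-\Psi(r)+\tfrac12\Pr(\mathcal G).\tag{3.2}$$
Here we used that $\|B\|$ has a continuous distribution. The second bound follows in the same way from the third event of Proposition 1. □

**REMARK 1.** If a fixed $F$ has a constant positive failure rate on some interval, then $\mathcal J$ is nonempty and $\Pr(\mathcal G)>0$. The argument for (3.2) then shows that, for $r\ge r_0$, the limiting error probability of $\hat F_n$ at $F$ is strictly below $\Psi(r)$.

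**REMARK 2.** The number 4 in Definition 2 meets two opposing requirements. Lemma 2 needs $\log\rho\ge1+1/\rho$, that is, $\rho\ge3.59\ldots$. Proposition 2 needs the constant $0.85$ of Lemma 3 to stay below 1, that is, $\rho<4.92\ldots$.

## 4. Asymptotic minimaxity of the estimator

By a *loss function* we mean a nondecreasing left-continuous $l:[0,\infty)\to[0,\infty)$ that grows at most exponentially. We use the lower bound of Millar (1979) for the IFR class: if $l$ is also bounded and continuous, then
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal I}E\,l(n^{1/2}\|T_n-F\|)\ge E\,l(\|B\|),\tag{4.1}$$
where $T_n$ ranges over all estimators. By monotone convergence, (4.1) holds for every loss function.

**THEOREM 3.** *If the loss function $l$ is constant on $[0,r_0]$, then*
$$\lim_{n\to\infty}\sup_{F\in\mathcal I}E\,l(n^{1/2}\|\hat F_n-F\|)=\lim_{n\to\infty}\inf_{T_n}\sup_{F\in\mathcal I}E\,l(n^{1/2}\|T_n-F\|)=E\,l(\|B\|).$$
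*For an arbitrary loss function, the upper limit of the maximum risk of $\hat F_n$ is at most $E\,l(1.27\|B\|)$.*

PROOF. The maximum risk of $\hat F_n$ is at most
$$l(0)+\int\sup_{F\in\mathcal I}\Pr\{n^{1/2}\|\hat F_n-F\|>r\}\,dl(r).$$
By Theorem 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, the integrand is at most $Ce^{-r^2/8}$. Thus the upper limit is at most $l(0)+\int P(r)\,dl(r)$. Now apply Theorem 2 and (4.1). □

## 5. Other estimators and other norms

Let $G_n^*$ be the estimator of Wang (1986) whose hazard function is the greatest convex minorant of $H_n$ on the whole line. Let $\tilde F_n$ be the IFR maximum likelihood estimator of Grenander (1956) and Marshall and Proschan (1965). Neither can replace $\hat F_n$ in Theorem 3, however large $r_0$ is taken.

**THEOREM 4.** (a) *If $F$ is standard exponential, then*
$$\liminf_{n\to\infty}\Pr\{\|G_n^*-F\|\ge e^{-1}/(1+\log n)\}>0.3.$$

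(b) *If $F$ has failure rate 1 on $(0,\log2)$ and 2 afterwards, then for all sufficiently large $r$,*
$$\liminf_{n\to\infty}\Pr\{n^{1/2}\|\tilde F_n-F\|>r\}\ge e^{\sqrt r/20}\,\Psi(r).$$

PROOF. See Appendix 3.

Part (b) contrasts with the concave case, where the maximum likelihood estimator is the one to which Marshall's lemma applies.

The optimality of $F_n$ is not special to the supremum norm. One might therefore hope that for each norm some IFR estimator does as well as $F_n$. This is false. Given a norm $\|\cdot\|_*$ on the bounded functions on $(0,1)$, measure the error on the probability scale by
$$d_F(G)=\|(G-F)\circ F^{-1}\|_*.$$
Let $\mathcal I_c$ be the set of continuous members of $\mathcal I$. On $\mathcal I_c$, the law of $d_F(F_n)$ does not depend on $F$.

**THEOREM 5.** *For every $1<c<\sqrt2$ and $\alpha>0$ there is a norm $\|\cdot\|_*$, equivalent to the supremum norm, such that*
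$$\limsup_{n\to\infty}\sup_{F\in\mathcal I_c}\Pr\{n^{1/2}d_F(F_n)>1\}\le\alpha,$$
*while every sequence of estimators $T_n$ with values in $\mathcal I$ satisfies*
$$\liminf_{n\to\infty}\sup_{F\in\mathcal I_c}\Pr\{n^{1/2}d_F(T_n)>c\}\ge1-\alpha.$$

PROOF. See Appendix 4.

The proof uses a sparse normal mixture of the kind studied by Donoho and Jin (2004). Gaps between estimators confined to a model and unrestricted ones are known in misspecified problems; see Bousquet, Kane and Moran (2019). In Theorem 5 the model is correctly specified.

## 6. Summary

1. The IFR estimator $\hat F_n$ is asymptotically minimax over all of $\mathcal I$, on the whole line, for every loss function of Section 4 that is constant on $[0,r_0]$. It does not depend on the loss.
2. For the other loss functions, it is within a factor $1.27$ of optimal on the scale of the error.
3. The estimator $G_n^*$ is not $n^{1/2}$-consistent at the exponential distribution. The maximum likelihood estimator exceeds the minimax error probability by a factor that tends to infinity with $r$.
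4. For some norms on the probability scale, no IFR estimator is asymptotically minimax over $\mathcal I_c$.
5. We have not proved exact minimaxity for $r<r_0$, and in particular not for $l(x)=x$. We have not computed $r_0$, and the value given by our proof is very large. Whether Theorem 3 holds with $r_0=0$ is left open.

## APPENDIX 1

**Proof of Proposition 1.** Fix a sample point at which $\|\beta_n-B\|\to0$, and write $F$ for $F^{(n)}$. Since $n^{1/2}(S-S_n)=\beta_n\circ S$,
$$rn^{1/2}[H_n(t)-H(t)]=Z(R/S(t))+o(1),\tag{A1.1}$$
uniformly for $S(t)$ bounded away from zero. Since $B(0)=0$,
$$n^{1/2}\delta_n(s_n)\text{ is bounded, and tends to 0 whenever }S(s_n)\to0.\tag{A1.2}$$

(i) *Overestimation of $S$.* Suppose that $n^{1/2}[\hat S_n(t_n)-S(t_n)]>r$ for infinitely many $n$. On all three events $\min B>-r$, so $\hat S_n(t_n)>S_n(t_n)$ for large $n$. Thus (2.1) holds, with points $s_n,s_n'$ and weights $\lambda_n,\mu_n$. By (2.2) and (A1.2), $S(s_n)$ stays away from zero, and hence so does $S(s_n')$.

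Pass to a further subsequence along which the weights converge to $\lambda,\mu$, and the times $R/S(s_n)$, $R/S(t_n)$, $R/S(s_n')$ converge to $x_1\le x_2\le x_3$. Then $x_3\le4x_1$. Let $\phi_n$ be $rn^{1/2}$ times the excess over $H$ of its chord on $[s_n,s_n']$. This function is concave and nonnegative, and vanishes at both ends.

Our supposition gives $rn^{1/2}[\hat H_n(t_n)-H(t_n)]\le-x_2+o(1)$. Together with (2.1) and (A1.1), this yields
$$\lambda Z(x_1)+\mu Z(x_3)+g\le-x_2,\qquad g=\limsup\phi_n(t_n)\ge0.\tag{A1.3}$$
In particular $g$ is finite, so $x_2=x_1^\lambda x_3^\mu$. If $1.27\|B\|<r$, then $Z(x)>-x/1.27$ for all $x$, and (A1.3) contradicts Lemma 3.

For the other two events, put $V=x+Z$ and $\Delta=x_3-x_1$. By (A1.3) and Lemma 3,
$$\lambda V(x_1)+\mu V(x_3)+g\le\lambda\mu\Delta\min\{0.85,\ \Delta/(2R)\}.\tag{A1.4}$$
Since $V>0$, we have $\lambda\mu\Delta>0$. It follows that $V(x_3)\le0.85\Delta<2x_3/3$, which is impossible on $\mathcal G$.

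It remains to show that (A1.4) implies $\mathcal L$. Choose a power $d$ of 2 with $Nd\le\Delta<2Nd$, and put
$$j=\lfloor(x_1-R)/d\rfloor,\qquad j+m=\lfloor(x_3-R)/d\rfloor.$$
Then $N\le m\le2N$ and $\Delta<(m+1)d$. By (3.1) and (A1.4), the event $\mathcal L_{djm}$ occurs. Its inner cells lie in $[x_1+\varepsilon\Delta,\,x_3-\varepsilon\Delta]$. We check that they are flat.

By concavity and (A1.4), for large $n$,
$$\max\phi_n\le\phi_n(t_n)/\min(\lambda_n,\mu_n)\le\Delta.$$
So $H$ is within $O(n^{-1/2})$ of its chord. Map $[s_n,s_n']$ affinely onto $[0,1]$. The image of the point where $S=R/x$ then converges to $\log(x/x_1)/\log(x_3/x_1)$. The derivative of this function of $x$ lies between $1/(4\Delta)$ and $4/\Delta$.

In the limit, therefore, an inner cell has length at most $4d/\Delta$ and distance at least $\varepsilon/4$ from both ends. On it the slopes of $\phi_n$ are at most $4\Delta/\varepsilon+o(1)$ in absolute value. Hence $\phi_n$ differs from its chord over the cell by at most $8d/\varepsilon+o(1)$, which is eventually less than $(K-2)d$. The cell is flat infinitely often, and so belongs to $\mathcal J$. Thus $\mathcal L$ occurs, as required.

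(ii) *Underestimation of $S$.* Put $D=rn^{-1/2}$. We show that on $\mathcal G_J$, where $J=[p,q]\in\mathcal J$ has length $d$, every local supporting line satisfies $S-e^{-\Lambda}\le D$ everywhere once $n$ is large. The proof on $\mathcal A$, which contains the other two events, is the same with all mention of $J$ deleted.

For large $n$ we have $S_n\le S+D$ everywhere, and $S_n\ge S-D$ outside $(t_p,t_q)$. Let $\Lambda$ have contact point $s$ and horizon $T$, and put $M=e^{-\Lambda}$. Let $T'=t_p$ if $t_p<T<t_q$, and let $T'=T$ otherwise. Since $q/p\le1.1$, we have $S(T')\le1.1S(T)$.

If $t\le T'$ lies outside $(t_p,t_q)$, then $M(t)\ge S_n(t)\ge S(t)-D$.

If $t\le T'$ lies inside $(t_p,t_q)$, then $t_q\le T$, so $\Lambda\le H_n$ at $t_p$ and $t_q$. Flatness and (A1.1) give
$$rn^{1/2}[\Lambda(t)-H(t)]\le\max\{Z(p),Z(q)\}+(K-2)d+o(1)\le p-d+o(1),$$
where $o(1)$ does not depend on $\Lambda$. For large $n$, therefore,
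$$S(t)-M(t)\le S(t)[\Lambda(t)-H(t)]\le\frac Rp\cdot\frac p{rn^{1/2}}=D.$$

Finally let $t>T'$. We may assume $S(t)>D$. Then $S(T+)>0$ and $S(T)>D/1.1$. We claim that $S(s)\ge3.96S(T)$ for all such lines when $n$ is large. Otherwise there is a sequence of lines with $S(s)<3.96S(T)$, and for these (2.3) gives $0.04S(T)<5\delta_n(s)$. By (A1.2), first $S(s)\to0$ and then $S(T)=o(n^{-1/2})$. This contradicts $S(T)>D/1.1$.

Hence $S(s)\ge3.6S(T')$. Also $M(s)=S_n(s)\le S(s)+D$ and $M(T')\ge S(T')-D$. Lemma 2 gives $S(t)-M(t)\le D$. □

## APPENDIX 2

**Proof of Proposition 2.** Let $V$ be a Brownian motion with unit drift and $V(R)=R$. Both $x+Z$ and $x-Z$ have this law. Let $\mathcal D_J$ be the event that $V$ dips in $J$. The letters $c,C$ denote positive absolute constants, which may depend on $N$.

We use two classical facts. A Brownian bridge of duration $s$ between $y>0$ and $z>0$ hits zero with probability $e^{-2yz/s}$. A Brownian motion with drift $\nu>0$ falls below its starting point by an amount that is exponential with rate $2\nu$.

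**LEMMA 4.** *If $R\ge60$, then $\Pr(\mathcal D_J)\le2\Pr(\mathcal G_J)$ for every cell $J=[p,q]$.*

PROOF. We must show that, given $\mathcal D_J$, the event $\{V(x)\le4x/3\text{ for all }x\}$ has probability at least $\frac12$. Condition also on $V(p)=y$ and $V(q)=z$. Both values are at most $Kd+2d^{1/2}\le p$. The three pieces of the path are then as follows.

- On $[R,p]$, $V$ is a Brownian bridge conditioned to be positive, that is, a three-dimensional Bessel bridge. It is distributed as the modulus of a Brownian bridge in $\mathbb R^3$ from a point of modulus $R$ to a random point of modulus $y$.
- On $[p,q]$, by reflection, $|V|$ is distributed as the modulus of a Brownian bridge from $y$ to $-z$.
- On $[q,\infty)$, $V$ is the diffusion with drift $\coth V$. This is the modulus of a Brownian motion in $\mathbb R^3$ with a unit drift vector, started at a suitable random point of modulus $z$ (Rogers and Pitman (1981)).

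In each case $V(x)\le x+|\xi(x)|$, where $\xi$ is a centered Brownian bridge or motion of dimension at most 3, started from zero at a time not less than $R$. By the two classical facts, a given coordinate of $\xi$ ever exceeds $x/6$ in absolute value with probability at most $2e^{-R/18}$. There are seven coordinates in all, and $14e^{-R/18}\le\frac12$. □

**LEMMA 5.** *Put $\pi_R(d)=C\min\{e^{-d},\ R^{-1}d^{3/2}e^{Cd}\}$. For a suitable $C$ and every $(d,j,m)$,*
$$\Pr(\mathcal L_{djm})\le\pi_R(d)\sum_J\Pr(\mathcal D_J),$$
*where the sum is over the inner cells of $(d,j,m)$.*

PROOF. Put $\nu=d^{1/2}$ and $Y(u)=V(R+(j+u)d)/\nu$. This is a Brownian motion with drift $\nu$. Put
$$\eta=\kappa_d(m+1)\nu\le0.86\,m\nu.$$
Let $\tau$ be the first $u\ge0$ with $Y(u)\le\eta$. The event $\mathcal L_{djm}$ requires that $\tau\le1$ and that $V$ be positive up to that time. Condition on such a past. Write $\Pr'$ for the conditional probability, and put $w=Y(\tau)\in(0,\eta]$. It suffices to find, for each such past, an inner cell $J$ with $\Pr'(\mathcal L_{djm})\le\pi_R(d)\Pr'(\mathcal D_J)$.

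*First bound on the loss.* Let $a=\min_{[\tau,1]}Y$ and $b=\min_{[m,m+1]}Y$. On $\mathcal L_{djm}$ we have $(a^{1/2}+b^{1/2})^2\le\eta$. By Step 2, for some $\mu\in\mathcal M$,
$$\lambda a+\mu b<0.9\lambda\mu m\nu.\tag{A2.1}$$
The variables $\omega=w-a$, $\omega'=Y(m)-b$ and $Y(m)-Y(1)$ are independent. The first two are stochastically smaller than the modulus of a standard normal variable, so $Ee^{2\nu\omega}$ and $Ee^{2\nu\omega'}$ are at most $2e^{2\nu^2}$. Moreover,
$$\lambda a+\mu b\ge w-\omega-\omega'+\mu[Y(m)-Y(1)],\qquad Ee^{-2\nu\mu[Y(m)-Y(1)]}=e^{-2\lambda\mu(m-1)\nu^2}.$$
By Markov's inequality, (A2.1) has probability at most
$$4\exp\{-2\nu w+(5-2\gamma m)\nu^2\}\le4\exp\{-2\nu w-\gamma m\nu^2\}.$$

The event (A2.1) is decreasing in the path. The event that $Y$ stays positive is increasing, and has probability $1-e^{-2\nu w}\le2\nu w$. Such events are negatively correlated, by the inequality of Harris (1960) applied to the independent increments. Summing over $\mathcal M$,
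$${\Pr}'(\mathcal L_{djm})\le C\nu w\exp\{-2\nu w-\gamma m\nu^2\}.\tag{A2.2}$$

*Second bound on the loss.* The probability that $Y>0$ on $[\tau,\tau+1]$ is at most $2w\,EY(\tau+1)_+\le2w(w+\nu+1)$. Given the path up to time $m$, the probability that $\min_{[m,\infty)}Y$ lies in $(0,\eta]$ is at most $2\nu\eta$. Hence
$${\Pr}'(\mathcal L_{djm})\le4\nu w\,\eta\,(w+\nu+1).\tag{A2.3}$$

*Bound on the gain.* Let $i$ be the least integer for which $s=i-\tau\ge\max\{w/\nu,\ 2\varepsilon m\}$. Then $2\varepsilon m\le i\le0.86m+2\le(1-2\varepsilon)m$, so $J=I_{d,j+i}$ is an inner cell. With $\varphi_s$ the $N(0,s)$ density,
$${\Pr}'(\mathcal D_J)=\iint\varphi_s(y-w-\nu s)\,(1-e^{-2wy/s})\,\varphi_1(z-y-\nu)\,e^{-2yz}\,(1-e^{-2\nu z})\,dy\,dz,$$
where $y$ and $z$ range over $[K\nu+1,K\nu+2]$. We have $1\le s\le m$ and $w\le m\nu$. Since $1-e^{-u}\ge u/(1+u)$,
$$(1-e^{-2wy/s})(1-e^{-2\nu z})\ge\frac{\nu w}{m(1+\nu)^2}\ge c\,\nu w\,e^{-\nu^2}.$$
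For the other factors we use $(y-w-\nu s)^2\le y^2+(w+\nu s)^2$, together with
$$\tfrac12y^2+2yz\le5K^2\nu^2+20,\qquad\tfrac12(z-y-\nu)^2\le1+\nu^2,$$
$$\frac{(w+\nu s)^2}{2s}=2\nu w+\frac{\nu^2(s-w/\nu)^2}{2s}\le2\nu w+(\varepsilon m+1)\nu^2.$$
The last inequality holds because $0\le s-w/\nu\le\min\{s,\,2\varepsilon m+1\}$. As $5K^2+3\le\varepsilon m$ and $\varepsilon=\gamma/4$, we obtain
$${\Pr}'(\mathcal D_J)\ge c\,\nu w\exp\{-2\nu w-\gamma m\nu^2/2\}.\tag{A2.4}$$

The ratio of (A2.2) to (A2.4) is at most $Ce^{-d}$. Since $w\le2N\nu$ and $\eta\le Cd^{3/2}/R$, the ratio of (A2.3) to (A2.4) is at most $CR^{-1}d^{3/2}e^{Cd}$. □

PROOF OF PROPOSITION 2. A given cell is an inner cell of at most $4N^2$ triples. The events $\mathcal G_J$ for distinct cells of the same length are disjoint. By Lemmas 4 and 5,
$$\Pr(\mathcal L)\le8N^2\sum_{k\in\mathbb Z}\pi_R(2^k)\sum_{J\in\mathcal J,\ |J|=2^k}\Pr(\mathcal G_J)\le8N^2\Pr(\mathcal G)\sum_{k\in\mathbb Z}\pi_R(2^k).$$
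The last series converges for $R=1$, and each of its terms decreases to zero as $R\to\infty$. Its sum is therefore below $1/(16N^2)$ for all large $R$. □

## APPENDIX 3

**Proof of Theorem 4.** (a) The minorant vanishes at 0 and is at most $\log n$ before $X_{(n)}$. If $X_{(n)}>1+\log n$, convexity bounds its value at 1 by $1-1/(1+\log n)$. This gives the stated error. The event has limiting probability $1-\exp(-1/e)>0.3$.

(b) Put $v_i=\int_0^{X_{(i)}}S_n(t)\,dt$, and let $\Phi_n$ be the greatest convex minorant of the points $(v_i,(i-1)/n)$. The failure rate of $\tilde F_n$ is zero before $X_{(1)}$. On $(X_{(i)},X_{(i+1)})$ it is the slope of $\Phi_n$ on $(v_i,v_{i+1})$ (Marshall and Proschan (1965)).

Let $D_i=(i-1)/n-\Phi_n(v_i)\ge0$, so that $D_1=0$. If $D_k=0$, summation by parts shows that the hazard function $\tilde H_n$ of $\tilde F_n$ satisfies
$$\tilde H_n(X_{(k)})=\sum_{i<k}\frac n{n-i}\Big(\frac1n+D_i-D_{i+1}\Big)\ge H_n(X_{(k)})+\frac1n\sum_{i<k}D_i.\tag{A3.1}$$
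The points approach the graph of $\max\{v,2v-\frac12\}$ uniformly, and hence so does $\Phi_n$. This graph has a corner at $v=\frac12$. So there are random indices $k$ with $D_k=0$ and $k/n\to\frac12$ in probability.

Write $H(X_{(i)})=\sum_{j\le i}e_j/(n-j+1)$, with independent standard exponential variables $e_j$. Then $W_n(u)=n^{-1/2}\sum_{j\le nu}(1-e_j)$ converges weakly to a Brownian motion $W$. Jointly with it,
$$n^{1/2}(H_n-H)(X_{(k)})\to\zeta=\int_0^{1/2}\frac{dW(u)}{1-u}\sim N(0,1).$$

As long as $X_{(i)}\le\log2$, we have $v_i=i/n-n^{-1/2}W_n(i/n)$. Fix $0<\delta<\frac18$, and put $\nabla f(u)=f(u)-\frac12f(u-\delta)-\frac12f(u+\delta)$. The minorant $\Phi_n$ lies below the chord joining the points with indices $i\pm\lfloor n\delta\rfloor$. Therefore
$$n^{1/2}D_i\ge[\nabla W_n(i/n)]_+-o_P(1),\qquad\text{uniformly for }\tfrac18\le i/n\le\tfrac38.$$
Put $\Theta(f)=\int_{1/8}^{3/8}[\nabla f(u)]_+\,du$. Since $S(X_{(k)})\to\frac12$, (A3.1) yields
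$$\liminf_{n\to\infty}\Pr\{n^{1/2}\|\tilde F_n-F\|>r\}\ge\Pr\{\zeta+\Theta(W)>2r\}.\tag{A3.2}$$

Now take $\delta=1/r$. The variable $r^{1/2}\Theta(W)$ has mean $1/(8\sqrt\pi)>0.07$. Its variance is $O(1/r)$, because values of $\nabla W$ more than $2\delta$ apart are independent.

On $[0,\frac12]$ write $W(u)=W^\circ(u)-\zeta\log(1-u)$. Then $W^\circ$ is independent of $\zeta$, and $|\Theta(W)-\Theta(W^\circ)|\le|\zeta|\delta^2/2$. For large $r$, the event $\Theta(W^\circ)\ge0.06r^{-1/2}$ thus has probability at least $\frac12$. On that event, $\zeta>2r-0.05r^{-1/2}$ implies $\zeta+\Theta(W)>2r$. The right side of (A3.2) is therefore at least
$$\tfrac12\Pr\{\zeta>2r-0.05r^{-1/2}\}\ge cr^{-1}\exp\{-2r^2+0.1\sqrt r\}.$$
Since $\Psi(r)\le2e^{-2r^2}$, the result follows. □

## APPENDIX 4

**Proof of Theorem 5.** The notation here is local to this appendix. Choose $c'\in(c,\sqrt2)$. Then choose $h>0$ so small that $I=(\sinh h/h)^2$ satisfies $\beta=c'^2I/2<1$. Let $m$ be a large integer, let $a=2(\log m)^{1/2}$, and let $y_i=2ih$ for $1\le i\le m^2$.

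*The norm.* For a bounded function $g$ on $(0,1)$, put $\check g(y)=e^yg(1-e^{-y})$ and
$$\Delta_ig=[\check g(y_i+h)-2\check g(y_i)+\check g(y_i-h)]/\sigma_i,\qquad\sigma_i^2=2e^{y_i}\sinh h.$$
Define
$$\|g\|_*=a^{-1}\max\Big\{\|g\|,\ \max_i|\Delta_ig|,\ m^{-1}\Big|\sum_i\Delta_ig\Big|\Big\}.$$
The process $\check B(y)$ is a Brownian motion evaluated at $e^y-1$, so the $\Delta_iB$ are independent standard normal variables. Hence $\Pr\{\|B\|_*\ge1\}\to0$ as $m\to\infty$. This proves the assertion about $F_n$.

*A finite submodel.* Let $H_0$ be a piecewise linear convex hazard function, strictly increasing on $[0,\infty)$, whose corners are exactly at the levels $y_i\pm h$. Call the interval where $|H_0-y_i|\le h$ the $i$th block. Put
$$\psi_i=\frac{\sigma_i}{2h}\big(1_{(y_i,\,y_i+h]}-1_{(y_i-h,\,y_i]}\big).$$
For $\theta\in\{0,c'a\}^{m^2}$, let $F_\theta$ have hazard function
$$H_\theta(t)=H_0(t)+n^{-1/2}\sum_i\theta_i\int_0^{H_0(t)}\psi_i(y)\,dy.$$
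For large $n$, all these distributions belong to $\mathcal I_c$.

Under $\theta=0$, the score for $\theta_i$ is $\psi_i(U)-\int_0^U\psi_i$, where $U=H_0(X_1)$ is standard exponential. These scores are uncorrelated, with variance $\int\psi_i^2e^{-y}dy=I$. By local asymptotic normality, the likelihood ratios converge jointly in law to those of independent observations $Y_i\sim N(I^{1/2}\theta_i,1)$. We give the $\theta_i$ independent priors with $\Pr\{\theta_i\ne0\}=1/m$.

*An accurate IFR estimate yields a short list.* Let $\bar H$ be the hazard function of $T_n$. Let $\bar\theta_i$ be $n^{1/2}/\sigma_i$ times the second difference of $\bar H$ at the two ends and the midpoint of block $i$, and put $\bar\theta_i=0$ if one of these values is infinite. Because $T_n$ is IFR, $\bar\theta_i\ge0$.

Suppose that $g=n^{1/2}(T_n-F_\theta)\circ F_\theta^{-1}$ satisfies $\|g\|_*\le c$. Then $n^{1/2}(\bar H-H_0)$ is bounded and convex on each block, and so is Lipschitz near its midpoint, uniformly in $n$. The points $H_\theta^{-1}(y_i\pm h)$ are the ends of block $i$, and $H_\theta^{-1}(y_i)$ tends to its midpoint. Consequently $\Delta_ig=\bar\theta_i-\theta_i+o(1)$, and
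$$\max_i|\bar\theta_i-\theta_i|\le ca+o(1),\qquad\sum_i\bar\theta_i\le\sum_i\theta_i+cam+o(1),$$
uniformly on this event. For large $n$, the list $\{i:\bar\theta_i>(c'-c)a/2\}$ therefore contains the support of $\theta$. If that support has at most $2m$ elements, the nonnegativity of the $\bar\theta_i$ shows that the list has at most $Cm$ elements, where $C=10/(c'-c)$. The prior probability of a larger support tends to zero as $m\to\infty$.

*No short list is likely to contain the support.* Consider the largest Bayes probability with which a list of at most $Cm$ indices can contain the support. It is the expectation under $\theta=0$ of a maximum of finitely many linear combinations of likelihood ratios. These ratios are uniformly integrable, since they and their limits have mean 1. For fixed $m$, this probability therefore converges to its value in the normal model.

In that model the nonzero mean is $v=I^{1/2}c'a=(8\beta\log m)^{1/2}$. Let $Q$ be the number of indices with $Y_i\ge v/2$. It is binomial with mean at least $m^{2-\beta-o(1)}$, so $Q/m\to\infty$ in probability. Given the data, the $\theta_i$ are independent, and each of these $Q$ indices belongs to the support with probability at least $1/m$. Any list of at most $Cm$ indices thus contains the support with posterior probability at most $(1-1/m)^{(Q-Cm)_+}$, and the expectation of this bound tends to zero.

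For $m$ large enough, it follows that the upper limit in $n$ of the Bayes probability of $\{n^{1/2}d_{F_\theta}(T_n)\le c\}$ is at most $\alpha$, for every sequence $T_n$. □
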